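# The Critical Temperature for Sampling Similarity Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of sampling, by exponential weights, a map that sends $A$ items to at most $m$ of $B$ prototypes. Randomized Map Prediction (RMP) does this with a Metropolis walk whose rate of convergence was left open. We show that the problem has a computational phase transition, and we locate it. After $t$ rounds at learning rate $\eta$, with $m=A^\gamma$ and $\gamma>1/2$, the critical point is
$$\eta t=\ln\frac{m^2}{A+m}.$$
Up to a doubly logarithmic distance from this point, the walk follows its target on every cost sequence, using $\tilde O(mB)$ steps per round. A constant beyond it, no efficient sampler exists unless NP = RP. The positive result rests on a general theorem: in any dimension, a sum of independent small discrete vectors becomes log-concave when one standard Gaussian vector is added. This yields rapid mixing under an arbitrary smoothed log-concave interaction.

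## 1. Introduction

Exponential weights can be defined over any finite set of actions, but for a combinatorial set it is an algorithm only if one can sample. Rakhlin, Abernethy and Bartlett (2007) study the set of maps $\pi:[A]\to[B]$ with at most $m$ distinct values. Following Abernethy et al. (2007), they reduce prediction to drawing an $m$-subset $S\subset[B]$ with probability proportional to
$$\omega(S)=\prod_{i=1}^A\sum_{j\in S}w_{ij}.\tag{1}$$
They propose a walk that exchanges one element at a time, report that it converges quickly in experiments, and leave its analysis open.

The same paper shows that the offline problem is NP-hard, so the walk must eventually fail as the weights spread apart. We determine when it fails, and we show that no other efficient method lasts appreciably longer. The question arises in several forms.

1. **Online Clustering and Feature Selection:** The weights are exponentials of cumulative costs, and $\eta t$ is an inverse temperature. We ask for how many rounds RMP can be run faithfully.

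2. **Mixture Posteriors:** If $w_{ij}$ is the likelihood of observation $i$ under component $j$, then (1) is the posterior of a mixture with $m$ equally weighted components. We ask how many components make it tractable on all data sets.

3. **Convex Side Constraints:** The weight (1) is a log-concave function of a sum of discrete vectors. We ask when such a function can be sampled on its discrete domain.

Over a continuous simplex, products of linear forms can be sampled because they are log-concave (Kalai & Vempala, 2002). A sufficiently sparse prior makes sampling NP-hard (Sontag & Roy, 2011). The theory of exchange walks of Anari et al. (2019) requires log-concavity of the generating polynomial of $\omega$, which is a different property and fails here in general.

This paper makes three contributions. We prove a log-concavity theorem for discrete sums, which allows interactions of every order. We use it to show that the walk succeeds essentially up to the critical point, although the interactions in (1) can be strong well before that point. Finally, we prove the matching hardness result.

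## 2. Formal Setting

Let $2\le m<B$, and let $\mathcal S_m$ be the collection of $m$-subsets of $[B]$. For a positive $A\times B$ matrix $w$, write $w_i(S)=\sum_{j\in S}w_{ij}$, and let $\mu$ be the distribution on $\mathcal S_m$ proportional to (1). Define the *spread* of $w$ and the *critical spread* by
$$\beta(w)=\max_{i,j,j'}\ln\frac{w_{ij}}{w_{ij'}},\qquad \beta_c=\ln\frac{m^2}{A+m}.$$

In the online problem, the learner predicts a map $\pi^t$ on round $t\le T$, observes costs $c^t_{ij}\in[0,1]$, and pays $\sum_i c^t_{i,\pi^t(i)}$. The weights are $w^t_{ij}=\exp(-\eta\sum_{s\le t}c^s_{ij})$, and they define $\omega^t$ and $\mu^t$. Up to scaling of rows, the possible matrices $w^t$ are exactly those of spread at most $\eta t$.

Let $S^t$ be the state of the walk after round $t$, when it takes $R$ steps per round and each round continues from the preceding one (Algorithm 1).

**Theorem 2.1** *Let $\eta\le1/A$, $\delta\in(0,1)$, $L=2\ln(16ABT/\delta)$ and $R=\lceil 8mBL\rceil$. For every fixed cost sequence and every $t\le T$ with*
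$$\eta t\le\beta_c-3\ln(32L),$$
*the law of $S^t$ is within total variation distance $\delta$ of $\mu^t$.*

The theorem also gives a sampler for a single matrix of spread $\beta>0$. Take $T=\lceil A\beta\rceil$, $\eta=\beta/T$, and the constant costs $c_{ij}=\beta^{-1}\ln(\max_{j'}w_{ij'}/w_{ij})$. Running this sampler afresh on each round handles adaptive adversaries and larger learning rates.

**Theorem 2.2** *There is an absolute constant $C$ with the following property. Fix a rational $\gamma>1/2$. Unless NP = RP, no randomized polynomial-time algorithm samples within total variation distance $1/2$ of $\mu$ on all rational instances with*
$$m=\lceil A^\gamma\rceil,\qquad B\le Cm,\qquad \beta(w)\le\beta_c+C.$$

When the parameters are polynomially related, the two theorems leave a window of width $O(\ln\ln A)$ around
$$\beta_c=\min\{2\gamma-1,\gamma\}\ln A+O(1).$$
The critical inverse temperature is thus determined, including its leading constant. For $0<\gamma\le1/2$ that constant is zero. Indeed, adding constant rows to the hard instances with exponent slightly above $1/2$ gives hardness at spread $\epsilon\ln m$ for every $\epsilon>0$.

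## 3. Randomized Map Prediction with Warm Starts

The algorithm below is that of Rakhlin et al. (2007), with the initial state of each walk specified.

**Algorithm 1** RMP with warm starts

1. Draw $S$ uniformly from $\mathcal S_m$.
2. For $t=1,\dots,T$:
   - Independently for each $i$, set $\pi^t(i)=j\in S$ with probability $w^{t-1}_{ij}/w^{t-1}_i(S)$.
   - Observe the costs and form $w^t$.
   - Repeat $R$ times: form $S'$ by exchanging a uniform element of $S$ for a uniform element outside $S$, and move to $S'$ with probability $\min\{1,\omega^t(S')/\omega^t(S)\}$.
   - Set $S^t=S$.

For a fixed matrix $w$, let $P$ be the transition matrix of one exchange step. It is reversible with respect to $\mu$, and its Dirichlet form is
$$\mathcal E(f)=\frac1{m(B-m)}\sum_{\{S,S'\}}\min\{\mu(S),\mu(S')\}\,(f(S)-f(S'))^2.$$
The sum is over unordered pairs that differ by one exchange.

Our main estimate is a weak Poincaré inequality (Röckner & Wang, 2001). Huang et al. (2025) use such inequalities to analyze annealing, and we use ours in the same way. Its hypothesis does not mention the spread. It asks only that, at equilibrium, no column could take a large share of any row.

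**Proposition 3.1** *Let $L\ge\ln(16AmB)$ and $\rho=m/\big((32L)^3(A+m)\big)$. Suppose that*
$$\mu\Big\{S:\max_{i,j}\frac{w_{ij}}{w_i(S)}>\rho\Big\}\le e^{-2L}.$$
*Then every $f:\mathcal S_m\to[0,1]$ satisfies $\operatorname{Var}_\mu f\le4mB\,\mathcal E(f)+e^{-L}$.*

The proof is in Section 5.

**Proof of Theorem 2.1.** We first bound the negative eigenvalues of $P$. The $m$-subsets of a fixed $(m+1)$-set are pairwise adjacent. Since the kernel $\min\{a,b\}$ is positive semidefinite, their contribution to the sum defining $\mathcal E(f)$ is at most $m+1$ times their contribution to $\mathbb E_\mu f^2$. Each adjacent pair belongs to one such family, and each set belongs to $B-m$ of them. Hence $\mathcal E(f)\le(1+1/m)\mathbb E_\mu f^2$. All eigenvalues are therefore at least $-1/2$, and
$$\operatorname{Var}_\mu f-\operatorname{Var}_\mu Pf=\langle f,(I-P^2)f\rangle_\mu\ge\tfrac12\mathcal E(f).$$

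On each round covered by the theorem, $w^t_{ij}/w^t_i(S)\le e^{\eta t}/m\le\rho$ for every $S$, so Proposition 3.1 applies. Also $e^{-1}\le\omega^t/\omega^{t-1}\le1$, so $f=\mu^{t-1}/(e\mu^t)$ takes values in $[0,1]$. The variances $V_r=\operatorname{Var}_{\mu^t}P^rf$ satisfy
$$V_{r+1}\le V_r-\frac{V_r-e^{-L}}{8mB},$$
which gives $V_R\le2e^{-L}$. Thus $\mu^{t-1}P^R$ is within distance $\frac e2\sqrt{V_R}\le2e^{-L/2}$ of $\mu^t$. Markov kernels contract total variation, so the accumulated error is at most $2Te^{-L/2}\le\delta$. ∎

## 4. A General Log-Concavity Theorem

Let $p$ be a positive product distribution on a product $X_1\times\dots\times X_n$ of finite sets. Given maps $\xi_k:X_k\to\mathbb R^D$, put $\Phi(x)=\sum_k\xi_k(x_k)$. Let $G$ be a standard Gaussian vector in $\mathbb R^D$, and set
$$\ell=\ln(en),\qquad \kappa=\frac1{8\ell},\qquad \alpha=\frac1{1+\kappa}.$$
We write $\operatorname{Ent}f=\mathbb E f\ln f-\mathbb Ef\ln\mathbb Ef$. A subscript $k$ on $\operatorname{Ent}$ or $\operatorname{Var}$ means conditioning on all coordinates except $x_k$.

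**Theorem 4.1** *Suppose that every set $\xi_k(X_k)$ has squared Euclidean diameter at most $1/(32\ell)$.*

*(a) The function*
$$H(z,y)=\sum_xp(x)\,e^{-|y-\Phi(x)|^2/2}\prod_kz_k(x_k)^\alpha$$
*is jointly log-concave in $y\in\mathbb R^D$ and the positive vectors $z_k\in\mathbb R^{X_k}$. In particular, for $x\sim p$, the vector $\Phi(x)+G$ has a log-concave density.*

*(b) Let $\phi$ be any log-concave function on $\mathbb R^D$ with finite positive integral, and let $\nu_\phi(x)\propto p(x)\,\mathbb E\phi(\Phi(x)+G)$. Under $\nu_\phi$, all positive $z_k$ satisfy*
$$\mathbb E\prod_kz_k(x_k)^\alpha\le\prod_k\big(\mathbb Ez_k(x_k)\big)^\alpha.\tag{2}$$
*Moreover, for positive $f$ and for real $f$ respectively,*
$$\operatorname{Ent}f\le2\sum_k\mathbb E\operatorname{Ent}_kf,\qquad \operatorname{Var}f\le2\sum_k\mathbb E\operatorname{Var}_kf.\tag{3}$$

Smoothing the summands separately would divide the Gaussian among them, and in general this allows squared diameters of order $1/n$ only. The theorem lets all the summands use the same Gaussian.

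The closest earlier results concern Ising models, whose pairwise repulsive interactions correspond to Gaussian $\phi$. Eldan et al. (2022) require a bound on the whole spectrum of the interaction. Koehler et al. (2022) allow negative eigenvalues at a cost exponential in their total magnitude. Mikulincer and Sohn (2025) treat one large negative eigenvalue, and Guo et al. (2026) give a condition on the entrywise hyperbolic tangent of the interaction. Theorem 4.1 places no condition on the dimension or on the derivatives of $\phi$, and the interaction need not be pairwise.

We repeatedly use the theorem of Prékopa (1973): integrating a jointly log-concave function over some of its variables gives a log-concave function of the others. We also use that an even log-concave function is largest at the origin.

### 4.1. Random Signs

Let $s^2=1/(64\ell)$, and let $V$ be a matrix whose columns $v_1,\dots,v_n\in\mathbb R^D$ have length at most $s$. Define
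$$\theta_k=\langle v_k,G\rangle,\qquad \Omega=\{\max_k|\theta_k|\le\pi/4\},\qquad W=\mathbb E\Big[\mathbf 1_\Omega\prod_k\cos\theta_k\Big]>0.$$
The first lemma says that the complement of $\Omega$ is negligible relative to $W$, even when $W$ is exponentially small. Bounding tails by comparing translates follows Banaszczyk's (1993) treatment of lattice Gaussians.

**Lemma 4.2** *If $I\subseteq[n]$ has at most two elements and $|u|\le1$, then*
$$\mathbb E\Big[\mathbf 1_{\Omega^c}\,2\cosh\langle u,G\rangle\prod_{k\notin I}|\cos\theta_k|\Big]\le\frac W{400n^2}.$$

**Proof.** For $b\in\mathbb R^n$, let $Y_b=\prod_{k\notin I}|\cos(\theta_k+b_k)|$. By periodicity, $M=\max_b\mathbb EY_b$ is attained. Translating $G$ gives, for all $b$ and all $h\in\mathbb R^D$,
$$\mathbb E[e^{\langle h,G\rangle}Y_b]=e^{|h|^2/2}\,\mathbb EY_{b+V^\top h}\le e^{|h|^2/2}M.\tag{4}$$
The Chernoff bound and a union bound yield
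$$\mathbb E[\mathbf 1_{\Omega^c}Y_b]\le qM,\qquad q=2ne^{-\pi^2/(32s^2)}\le2n(en)^{-19}.\tag{5}$$

We claim that $M\le4W$. Take a maximizer $b\in[-\pi/2,\pi/2]^n$. Put $b_k'=b_k$ if $|b_k|\le\pi/4$, and $b'_k=\operatorname{sign}(b_k)\pi/2-b_k$ otherwise. In the second case, for $|\theta|\le\pi/4$,
$$\cos^2(\theta+b_k')-\cos^2(\theta+b_k)=-\cos(2\theta)\cos(2b_k)\ge0.$$
Thus $Y_b\le Y_{b'}$ on $\Omega$, and $b'\in[-\pi/4,\pi/4]^n$. On this cube, $b'\mapsto\mathbb E[\mathbf 1_\Omega Y_{b'}]$ is even, and it is log-concave by Prékopa's theorem. Consequently
$$(1-q)M\le\mathbb E[\mathbf 1_\Omega Y_{b'}]\le\mathbb E[\mathbf 1_\Omega Y_0]\le2W.$$
The last step uses $\cos\theta_k\ge2^{-1/2}$ on $\Omega$. This proves the claim.

By Cauchy–Schwarz, (4) and (5), the expectation in the lemma is at most $2eM\sqrt q\le8eW\sqrt q\le W/(400n^2)$. ∎

**Lemma 4.3** *Let $\sigma\in\{\pm1\}^n$ have law proportional to $e^{-|V\sigma|^2/2}$. For all $a\in\mathbb R^n$ and $u\in\mathbb R^D$,*
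$$N(a,u):=\mathbb E\big(\langle a,\sigma\rangle+\langle u,V\sigma\rangle\big)^2\le(1+\kappa)|a|^2+|u|^2.$$

**Proof.** Put
$$Z=2^{-n}\sum_\sigma e^{-|V\sigma|^2/2}=\mathbb E\prod_k\cos\theta_k,\qquad Q=2^{-n}\sum_\sigma\big(\langle a,\sigma\rangle-\mathrm i\langle u,G\rangle\big)^2e^{\mathrm i\langle\theta,\sigma\rangle}.$$
Integrating over $G$ first gives $\mathbb EQ=Z\,(N(a,u)-|u|^2)$. Summing over $\sigma$ first gives, on $\Omega$,
$$Q=\Big[\sum_ka_k^2(1+\tan^2\theta_k)-\Big(\sum_ka_k\tan\theta_k-\langle u,G\rangle\Big)^2\Big]\prod_k\cos\theta_k.$$

The function $\mathbf 1_\Omega\prod_k\cos\theta_k$ of $G$ is even and log-concave. Translation and Prékopa's theorem bound its integral against $e^{\langle h,G\rangle}$ by $We^{|h|^2/2}$. Expanding at $h=0$ bounds its integral against $\theta_k^2$ by $s^2W$. Since $\tan^2\theta_k\le2\theta_k^2$ on $\Omega$,
$$\mathbb E[\mathbf 1_\Omega Q]\le(1+2s^2)W|a|^2.$$

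Off $\Omega$, expand the square in the definition of $Q$. After summing over $\sigma$, each term retains all but at most two of the cosines. Since $1$, $|r|$ and $r^2$ are all at most $2\cosh r$, Lemma 4.2 gives
$$\big|\mathbb E[\mathbf 1_{\Omega^c}Q]\big|\le\frac{W(\|a\|_1+|u|)^2}{400n^2}\le\frac{W(|a|^2+|u|^2)}{200n}.$$
It also gives $Z\ge(1-\frac1{400n^2})W$. Using $\ell\le n$, we obtain
$$N(a,u)\le(1+3s^2)|a|^2+(1+\epsilon)|u|^2,\qquad\epsilon=\frac1{100n}.\tag{6}$$

To remove $\epsilon$, note that $N(a,u)=N(a+\epsilon V^\top u,(1-\epsilon)u)$. Since $|V^\top u|^2\le ns^2|u|^2$,
$$|a+\epsilon V^\top u|^2\le(1+s^2)(|a|^2+n\epsilon^2|u|^2).$$
Applying (6) to the new pair gives
$$N(a,u)\le(1+5s^2)(|a|^2+n\epsilon^2|u|^2)+(1-\epsilon)|u|^2\le(1+\kappa)|a|^2+|u|^2.\qquad∎$$

### 4.2. Proof of Theorem 4.1

**(a)** Fix $(z,y)$, and give $x$ the law proportional to the summand of $H$. We use duplicate variables, as in Lebowitz (1974). Let $x'$ be an independent copy of $x$, and condition on all the unordered pairs $\{x_k,x'_k\}$, each listed in a fixed order as $(x_k^+,x_k^-)$. Let $\sigma_k$ record which member is $x_k$, using a fair coin if they coincide.

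By the parallelogram identity, $\sigma$ has conditional law proportional to $e^{-|V\sigma|^2/2}$, where
$$v_k=\big(\xi_k(x_k^+)-\xi_k(x_k^-)\big)/\sqrt2,\qquad |v_k|\le s.$$
Given functions $f_k$ on $X_k$, put $a_k=(f_k(x_k^+)-f_k(x_k^-))/\sqrt2$. A variance is half the mean squared difference of two independent copies, so Lemma 4.3 gives
$$\operatorname{Var}\Big(\sum_kf_k(x_k)+\langle u,\Phi(x)\rangle\Big)=\mathbb E\,N(a,u)\le\frac1\alpha\sum_k\operatorname{Var}f_k+|u|^2.\tag{7}$$

Now take a direction $(\dot z,u)$ and put $f_k=\alpha\dot z_k/z_k$. The second derivative of $\ln H$ in this direction equals the left side of (7) minus $\alpha^{-1}\sum_k\mathbb Ef_k^2+|u|^2$. It is therefore nonpositive.

**(b)** Expectations are now under $\nu_\phi$. The left side of (2) is a constant multiple of $\int H(z,y)\phi(y)\,dy$, so it is log-concave in $z$ by Prékopa's theorem. Normalize so that $\mathbb Ez_k=1$. Its logarithm vanishes at the all-ones vector and has derivative zero there in the direction of $z$. This proves (2).

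The passage to (3) is the entropic independence argument of Anari et al. (2022), which we include for completeness. Let $f>0$ have mean one, and put $z_k=\mathbb E[f\mid x_k]$. The variational formula for entropy and (2) give
$$\operatorname{Ent}f\ge\alpha\sum_k\mathbb E[f\ln z_k]-\ln\mathbb E\prod_kz_k^\alpha\ge\alpha\sum_k\operatorname{Ent}z_k.\tag{8}$$
Fixing a coordinate amounts to replacing $X_k$ by a singleton, so (8) also holds after any coordinates are fixed.

Let $C_r$ be the best constant in the entropy inequality (3) over all such conditionings with $r$ free coordinates. Then $C_1=1$. Sum the identity $\operatorname{Ent}f=\operatorname{Ent}z_k+\mathbb E\operatorname{Ent}(f\mid x_k)$ over the free coordinates. By (8),
$$(r-1-\kappa)\operatorname{Ent}f\le\sum_k\mathbb E\operatorname{Ent}(f\mid x_k)\le(r-1)C_{r-1}\sum_k\mathbb E\operatorname{Ent}_kf.$$
Hence $C_n\le\prod_{r=1}^{n-1}(1-\kappa/r)^{-1}\le e^{2\kappa\ell}<2$. The variance inequality follows by applying the entropy inequality to $1+\epsilon f$ and letting $\epsilon\to0$. ∎

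## 5. Below the Critical Point

We now prove Proposition 3.1. Theorem 4.1 cannot be applied directly. A row sum may be as small as $m$ while an entry is as large as $e^\beta$, so a normalized column can have squared length $Ae^{2\beta}/m^2$. For $m\le A$, this exceeds one already near $\beta_c/2$. The way around this is that a long column is very valuable, so it belongs to almost every set at equilibrium. Two independent samples then differ only in short columns.

**Step 1: typical sets omit no valuable column.** Define
$$g_j(S)=\sum_i\frac{w_{ij}}{w_i(S)},\qquad\Lambda=\frac{4A}m+6L.$$
Call $S$ *stable* if all the ratios $w_{ij}/w_i(S)$ are at most $\rho$ and $g_j(S)\le\Lambda$ for every $j\notin S$. This is an approximate form of the gradient condition for maximum likelihood mixtures (Lindsay, 1983).

Suppose the ratios are at most $\rho\le1/2$, but $g_j(S)>\Lambda$ for some $j\notin S$. Since $\sum_{j'\in S}g_{j'}(S)=A$, some $j'\in S$ has $g_{j'}(S)\le A/m$. For $a,b\in[0,1/2]$ we have $\ln(1+a-b)\ge a/2-2b$. Exchanging $j'$ for $j$ therefore multiplies $\omega$ by at least $e^{\Lambda/2-2A/m}=e^{3L}$. Each set has at most $mB$ neighbors, so
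$$\mu\{S\text{ is not stable}\}\le e^{-2L}+mBe^{-3L}\le2e^{-2L}.$$

**Step 2: two samples span a cube.** Draw $S$ and $S'$ independently from $\mu$, and match $S\setminus S'$ with $S'\setminus S$ uniformly at random. Let $\mathcal F$ record $S\cap S'$ and the unordered matched pairs. List these pairs in a fixed manner as $(j_k^+,j_k^-)$, for $k=1,\dots,n$, where $n\le m$.

For $\sigma\in\{\pm1\}^n$, let $S_\sigma$ consist of $S\cap S'$ and the elements $j_k^{\sigma_k}$. Given $\mathcal F$, we have $(S,S')=(S_\sigma,S_{-\sigma})$, where $\sigma$ has law
$$\nu(\sigma)\propto\omega(S_\sigma)\,\omega(S_{-\sigma})\propto\prod_i\big(1-r_i(\sigma)^2\big).$$
Here
$$r_i(\sigma)=\sum_ku_{ik}\sigma_k,\qquad u_{ik}=\frac{w_{ij_k^+}-w_{ij_k^-}}{w_i(S)+w_i(S')}.$$
The numbers $u_{ik}$ depend only on $\mathcal F$, and $\sum_k|u_{ik}|\le1$. Since $S$ and $S'$ have the same conditional law,
$$\operatorname{Var}_\mu f=\tfrac12\mathbb E(f(S)-f(S'))^2\le2\,\mathbb E\operatorname{Var}_\nu f(S_\sigma).\tag{9}$$

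Call $\mathcal F$ *good* if $|u_{ik}|\le\rho/2$ for all $i,k$ and $\sum_i|u_{ik}|\le2\Lambda$ for all $k$. Each matched element is absent from one of the two sets, so $\mathcal F$ is good whenever both sets are stable. This has probability at least $1-4e^{-2L}$. For good $\mathcal F$,
$$\sum_ku_{ik}^2\le\frac\rho2,\qquad\sum_iu_{ik}^2\le\rho\Lambda\le\frac{6L}{(32L)^3}.\tag{10}$$

**Step 3: the cube distribution is almost Gaussian-smoothed.** Fix a good $\mathcal F$. We may assume $n\ge1$, since otherwise the conditional variance is zero. Put $\lambda^2=1/(32L)$. For a standard normal variable $g$, define
$$\psi(r)=\mathbb E\big(1+\lambda^2-(r+\lambda g)^2\big)_+=1-r^2+\mathbb E\big((r+\lambda g)^2-1-\lambda^2\big)_+.$$
Thus $\psi(r)\ge1-r^2$ everywhere. For $|r|\le1/2$, Cauchy–Schwarz bounds the last expectation by
$$4\lambda^2\,\mathbb E\big[g^2\mathbf 1\{|g|>1/(2\lambda)\}\big]\le10\lambda^2e^{-1/(16\lambda^2)}\le\tfrac12e^{-2L}.$$
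Hence $(1-r^2)/\psi(r)\ge1-e^{-2L}$ for such $r$.

Let $\tilde\nu(\sigma)\propto\prod_i\psi(r_i(\sigma))$. This is the distribution of Theorem 4.1(b) with uniform $p$ and
$$\xi_k(\sigma_k)=\frac{\sigma_k}\lambda(u_{ik})_{i\le A},\qquad\phi(y)=\prod_i(1+\lambda^2-\lambda^2y_i^2)_+.$$
By (10), the squared diameters are at most $128L\rho\Lambda\le1/(32L)$. Since $\ln(en)\le L$, the theorem applies.

Each sign is unbiased under $\tilde\nu$. Taking $z_k=e^{a_k\sigma_k/\alpha}$ in (2) gives $\mathbb E_{\tilde\nu}e^{\langle a,\sigma\rangle}\le e^{|a|^2}$. By (10) again,
$$\tilde\nu\{|r_i|>1/2\}\le2e^{-1/(8\rho)}\le e^{-2L}.$$
The function $\chi=\prod_i(1-r_i^2)/\psi(r_i)$ therefore lies in $[0,1]$ and has $\tilde\nu$-mean at least $1-2Ae^{-2L}$. Both $\nu$ and $\tilde\nu$ dominate the measure $\chi\tilde\nu$, so
$$\|\nu-\tilde\nu\|_{\rm TV}\le2Ae^{-2L}.\tag{11}$$

**Step 4: comparison with the walk.** For each $(m-1)$-set $U$, fix an $m$-set $U^*\supset U$ of largest probability under $\mu$. Define
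$$\Gamma(S)=\sum_{j\in S}\big(f(S)-f((S\setminus\{j\})^*)\big)^2\in[0,m].$$
Each adjacent pair occurs at most once in $\mathbb E_\mu\Gamma$, weighted by the smaller of its two probabilities. Hence $\mathbb E_\mu\Gamma\le mB\,\mathcal E(f)$.

The set $S_\sigma\setminus\{j_k^{\sigma_k}\}$ does not depend on $\sigma_k$, so (3) gives $\operatorname{Var}_{\tilde\nu}f(S_\sigma)\le2\,\mathbb E_{\tilde\nu}\Gamma(S_\sigma)$. By (11), for good $\mathcal F$,
$$\operatorname{Var}_\nu f(S_\sigma)\le2\,\mathbb E_\nu\Gamma(S_\sigma)+(2m+1)\,2Ae^{-2L}.$$
For any other $\mathcal F$, the variance is at most $1/4$. Substituting in (9),
$$\operatorname{Var}_\mu f\le4\,\mathbb E_\mu\Gamma+(12mA+2)e^{-2L}\le4mB\,\mathcal E(f)+e^{-L}.\qquad∎$$

## 6. Above the Critical Point

We prove Theorem 2.2. Maximum independent set is APX-hard in cubic graphs (Alimonti & Kann, 2000), and its optimum on $n$ vertices is at least $n/4$. Thus, for some constant $\zeta>0$, it is NP-hard to find an independent set of size at least $\mathrm{opt}-\zeta n$. Put $h_0=\lceil1/\zeta\rceil$.

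Given a cubic graph with $n$ large, let $A$ be a fixed power of $n$ and let $m=\lceil A^\gamma\rceil$. Choose the power so that $n^2=o(\min\{A,m,m^2/A\})$. There is one column for each vertex, and there are $N$ identical filler columns. Write $x$ for the set of vertices in $S$, and $e(x)$ for the number of edges inside $x$.

Let $\tau\in(0,1]$ and $r=\lceil8h_0/\tau^2\rceil$. For each edge, create $r$ rows with weight $1+\tau m$ at its endpoints and weight $1$ elsewhere. Together these rows contribute a factor proportional to $\exp(F|x|-Je(x))$, where
$$F=3r\ln(1+\tau)\in[12h_0,\,27h_0/\tau],\qquad J=r\ln\frac{(1+\tau)^2}{1+2\tau}\ge\frac{r\tau^2}4\ge2h_0.$$
It remains to cancel most of $F$.

*If $\gamma<1$,* take $\tau=108h_0m/A$ and $N=2m$. Choose an integer $r'$ such that $h=F-r'/(2m)$ lies in $[h_0,2h_0]$. Then $0\le r'\le A/2$. Add $r'$ rows with weight $1$ on vertices and weight $2$ on fillers. They contribute
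$$(2m-|x|)^{r'}=(2m)^{r'}\exp\Big(-\frac{r'|x|}{2m}+O(An^2/m^2)\Big).$$
The fillers can be chosen in $\binom{2m}{m-|x|}=\binom{2m}me^{O(n^2/m)}$ ways. The number of edge rows is $O(nA^2/m^2)=o(A)$, and the spread is $\ln(m^2/A)+O(1)$.

*If $\gamma\ge1$,* take $\tau=1$, so that $F$ is a constant. Choose $N=O(m)$ such that $h=F-\ln\frac{N-m}m$ lies in $[h_0,2h_0]$. The number of choices of fillers is
$$\binom N{m-|x|}=\binom Nm\Big(\frac m{N-m}\Big)^{|x|}e^{O(n^2/m)}.$$
There are $O(n)=o(A)$ edge rows, and the spread is $\ln(1+m)$.

In either case, add constant rows until there are exactly $A$. The spread is $\beta_c+O(1)$, and the law of $x$ is proportional to
$$\exp\big(h|x|-Je(x)+o(1)\big),\qquad J\ge h\ge1/\zeta.$$
Comparison with a maximum independent set shows that the event $|x|-e(x)<\mathrm{opt}-\zeta n$ has probability at most $2^ne^{-n+o(1)}$. Deleting one endpoint of each edge inside $x$ leaves an independent set of size at least $|x|-e(x)$. A sampler with error $1/2$ would thus solve an NP-hard problem with probability at least $1/2-o(1)$, which implies NP = RP. ∎

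## 7. Applications

### 7.1. Regret of the Efficient Algorithm

The usual exponential weights bound against maps with $m$ values contains the term $(A\ln m)/\eta$. It improves on the trivial bound $AT$ only when $\eta T>\ln m$, which is beyond $\beta_c$. Below the critical point, RMP can still compete with maps that have fewer values.

**Corollary 7.1** *Let $k\le B$ divide $m$. Replace each prototype by $m$ identical copies, and run Algorithm 1 with $\eta=\beta/T$. Suppose the hypotheses of Theorem 2.1 hold at $t=T$, with $mB$ in place of $B$. Then the expected regret against maps with at most $k$ values, divided by $AT$, is at most*
$$\frac{\ln k+(m/A)\ln(eB)}\beta+\frac{\beta A}{8T}+\delta.$$

**Proof.** Exact sampling is exponential weights over the pairs $(S,\pi)$ with $\pi:[A]\to S$. With $Z_t=\sum_S\omega^t(S)$, Hoeffding's lemma bounds its expected cost by $\eta^{-1}\ln(Z_0/Z_T)+\eta A^2T/8$. We have $Z_0\le(eB)^mm^A$. If a comparator has total cost $C^*$, a set containing $m/k$ copies of each of its values gives $Z_T\ge(m/k)^Ae^{-\eta C^*}$. Sampling error adds at most $\delta A$ per round. ∎

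For $m\approx A^\gamma$ with $1/2<\gamma<1$, and with $B$ and $T\ge A^2$ polynomial in $A$, this gives $O(\ln(2k)/\ln A)$.

### 7.2. Mixture Posteriors

Suppose that $B$ candidate densities differ by a factor of at most $K\ge2$ at each of $A$ observations. Theorem 2.1 samples the posterior of the equally weighted $m$-component mixture once $m$ exceeds
$$\sqrt{KA}+K$$
by a polylogarithmic factor. No separation or correct specification is assumed. Theorem 2.2 shows that this order is necessary in its range of parameters. For $K\le A$ it is also, up to logarithms, the order that balances the approximation error $K/m$ against the estimation error $m\ln B/A$ in the bounds of Li and Barron (1999).

### 7.3. Convex Side Constraints

In Theorem 4.1, let $x$ be a map from $n$ items to prototypes, and let $\xi_k(j)$ be the vector of resources used by assigning item $k$ to $j$. Take $\phi$ to be the indicator of any convex body $\mathcal K$. Under the diameter condition, resampling one random item from its conditional law has spectral gap at least $1/(2n)$ for the distribution proportional to
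$$p(x)\,\Pr\{\Phi(x)+G\in\mathcal K\}.$$
This holds for all product weights $p$, whatever the number of resources or of constraints defining $\mathcal K$.

## 8. Conclusions

Sampling similarity mappings becomes intractable at inverse temperature $\ln(m^2/(A+m))$. The exchange walk of RMP reaches this value to first order, so no polynomial-time method has a substantially larger worst-case range unless NP = RP.

Our guarantee uses warm starts, and we have not bounded the mixing time from a worst-case initial set. The constants are large, and the results do not explain the experiments of Rakhlin et al. (2007) with very few clusters. The behavior inside the $O(\ln\ln A)$ window also remains open.
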